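\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{Rank}
\DeclareMathOperator{\opt}{opt}
\renewcommand{\hat}{\widehat}

\title{Capacity Control by Dropout: Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the capacity bounds for dropout due to Arora, Bartlett, Mianjy and Srebro. Their generalization theorem for matrix completion rests on the matrix Bernstein inequality. We replace that inequality by a one-paragraph comparison with a sum of independent scalar variables. The proof yields the stated numerical constants, and a few more lines remove the lower bound on the sampling probabilities. For two-layer ReLU networks, we prove their Rademacher complexity bound without the contraction principle and lower its constant from $2$ to $3/2$.
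\end{abstract}

\section{Introduction}

Dropout trains a model while deleting a random subset of its units at each step \citep{srivastava2014}. Under the squared loss, averaging over the deletions adds an explicit penalty to the empirical risk. \citet{arora2020} showed that a bound on the expected penalty controls generalization, both in matrix completion and in two-layer ReLU networks.

Their proof for matrix completion imports its main estimate. It identifies the induced regularizer with a weighted trace-norm and quotes a Rademacher complexity bound of \citet{foygel2011}. That bound comes from the matrix Bernstein inequality of \citet{tropp2012}, which in turn comes from Lieb's concavity theorem.

Matrix completion does not need these tools. A sampled entry is an edge between a row and a column, and its adjacency matrix sends each basis vector to a multiple of a single basis vector. A product of such matrices therefore follows just one walk from each vertex, and ordinary conditioning bounds its expectation. The paper makes three contributions.

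\begin{enumerate}
\item In Section~\ref{sec:mc}, we obtain the generalization bound for matrix completion \citep[Theorem~1]{arora2020} with its stated constants. The proof quotes only McDiarmid's inequality, symmetrization and contraction, all of which the original proof also uses.
\item In Section~\ref{sec:nn}, we obtain the complexity bound for ReLU networks \citep[Theorem~2]{arora2020}, with a smaller constant, from the identity $\max\{a,b\}+\min\{a,b\}=a+b$.
\item In Section~\ref{sec:role}, we show that the first result holds for every product sampling distribution, and we explain why its constants require care.
\end{enumerate}
Complete proofs are in the Appendix.

\subsection{Related Work}

The link between dropout and the trace-norm is due to \citet{cavazza2018} and \citet{mianjy2018}, and \citet{arora2020} extended it to the weighted trace-norm. We use only the easy direction of this link, which is one application of the Cauchy--Schwarz inequality. We follow \citet{foygel2011} in reducing Rademacher complexity to the norm of a randomly signed matrix. The truncation of rare entries in Section~\ref{sec:role} is also their idea.

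\paragraph{Norms of Random Matrices.}
Lieb's theorem can already be avoided in several ways. \citet{ahlswede2002} use the Golden--Thompson inequality, which \citet{kumar2026} recently derived from a non-commutative binomial inequality. \citet{tropp2015} gives an elementary route through an arithmetic--geometric mean inequality for traces and a matrix Khintchine inequality. These arguments treat arbitrary summands, and each needs a trace inequality that reorders non-commuting factors. Ours never reorders a product.

The closest argument is that of \citet{bandeira2016}, who apply the classical moment method \citep{furedi1981} to matrices with independent entries. They charge each walk for its first visits (their Lemma~2.5) and compare the result with the moments of a Gaussian Wigner matrix. They then bound those moments by Slepian's lemma and Gaussian concentration. We borrow both the charging and the idea of a comparison. We index walks by sample points rather than by vertices, and the comparison object then becomes a scalar with an explicit moment generating function. The resulting inequality, Lemma~\ref{lem:walk}, also follows from the bounds of \citet{tropp2012}; our contribution is its proof.

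\paragraph{ReLU Networks.}
Reducing a network to one neuron is standard \citep{bartlett2002,neyshabur2015}. \citet{arora2020} make this reduction and then remove the activation by the contraction principle \citep{ledoux1991}. Our Lemma~\ref{lem:game} gives a pointwise substitute for contraction in the case of the absolute value. It is a variant of the observation of \citet[Theorem~2.1]{peres2007} that a selection game with random turns has the same value under optimal play as under random play.

\subsection{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ the Frobenius norm. The standard basis vectors are $e_i$. For a positive semidefinite matrix $C$, the pseudo-inverse is $C^\dagger$, and $\|x\|_C^2=x^\top Cx$. Throughout, $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs, independent of everything else. For a class $\cF$ and a sample $\cS=(x_1,\dots,x_n)$, we set
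\[
\fR_\cS(\cF)=\E_\epsilon\sup_{f\in\cF}\frac1n\sum_{t=1}^n\epsilon_tf(x_t),
\qquad
\fR_n(\cF)=\E_\cS\,\fR_\cS(\cF).
\]

\section{Matrix Completion}\label{sec:mc}

Let $M_*\in\R^{d_2\times d_0}$ be the unknown matrix. We regard matrices as functions on cells $c=(i,k)\in[d_2]\times[d_0]$. The learner observes $M_*$ at $n$ independent cells $c_t=(i_t,k_t)$, drawn from a product distribution $\mu(i,k)=p(i)q(k)$. For a function $h$ on cells, write
\[
Ph=\sum_c\mu(c)h(c),\qquad
\hat Ph=\frac1n\sum_{t=1}^nh(c_t),\qquad
\|h\|_\mu^2=\sum_c\mu(c)h(c)^2 .
\]
The true risk $L(M)$ and the empirical risk $\hat L(M)$ are obtained by applying $P$ and $\hat P$ to $c\mapsto(M_*(c)-M(c))^2$.

The predictor is $UV^\top$, where $U=[u_1,\dots,u_{d_1}]\in\R^{d_2\times d_1}$ and $V=[v_1,\dots,v_{d_1}]\in\R^{d_0\times d_1}$. The dropout objective is $\hat L(UV^\top)$ plus a multiple of $\frac1n\sum_{t,j}u_j(i_t)^2v_j(k_t)^2$. The expectation of this penalty is
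\[
R(U,V)=\sum_{j=1}^{d_1}\|\bar u_j\|^2\|\bar v_j\|^2,
\qquad\text{where }\ \bar u_j=\diag(\sqrt p)\,u_j,\quad \bar v_j=\diag(\sqrt q)\,v_j .
\]
Let $g(x)=\max\{-1,\min\{1,x\}\}$, applied to matrices entrywise.

\begin{theorem}\label{thm:mc}
Suppose that $d_2\ge d_0$, that $\|M_*\|\le1$, and that
\begin{equation}\label{eq:nondeg}
\min_{i,k}p(i)q(k)\ge\frac{\log d_2}{n\sqrt{d_2d_0}} .
\end{equation}
Fix $\alpha\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every pair $(U,V)$ with $R(U,V)\le\alpha/d_1$ satisfies
\[
L(g(UV^\top))\le\hat L(UV^\top)+8\sqrt{\frac{2\alpha d_2\log d_2+\frac14\log(1/\delta)}{n}} .
\]
\end{theorem}

Theorem~1 of \citet{arora2020} is the case in which $(U,V)$ minimizes the dropout objective, with $\log(2/\delta)$ in place of $\log(1/\delta)$. As in their proof, $\alpha$ is fixed before the sample is drawn.

The central object is the weighted adjacency matrix $H$ of the sampled cells, with a random sign on each sample point. Lemma~\ref{lem:walk} in the Appendix rests on the term-by-term comparison
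\[
\E\tr H^m\le(d_2+d_0)\,\E\Big(\sum_{t=1}^n\epsilon_t\xi_t\Big)^m,
\]
where the $\xi_t$ are independent Bernoulli variables. This comparison replaces matrix concentration. Together with the standard Rademacher bound, it already gives the theorem up to an absolute constant. The remaining ingredient, the Cauchy--Schwarz estimate in Lemma~\ref{lem:cs}, serves only to obtain the constant~$8$.

\section{Non-linear Networks}\label{sec:nn}

Let the input $x\in\R^{d_0}$ have finite second moment $C=\E[xx^\top]$, and let $\sigma(z)=\max\{z,0\}$. For a network $f(x)=\sum_{j=1}^{d_1}u_j\sigma(v_j^\top x)$ with scalar output weights $u_j$, put $a_j=(\E\,\sigma(v_j^\top x)^2)^{1/2}$. The expected dropout penalty is a multiple of $\sum_ju_j^2a_j^2$. If this sum is at most $\alpha^2/d_1$, then by Cauchy--Schwarz $f$ belongs to
\[
\cF_\alpha=\Big\{x\mapsto\sum_{j=1}^{d_1}u_j\sigma(v_j^\top x)\ :\ \sum_{j=1}^{d_1}|u_j|a_j\le\alpha\Big\}.
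\]
We make the same distributional assumption as \citet{arora2020}.

\begin{assumption}[$\beta$-retentive]\label{ass:beta}
There is $\beta\in(0,1/2]$ such that $\E\,\sigma(v^\top x)^2\ge\beta\|v\|_C^2$ for all $v$.
\end{assumption}

\begin{theorem}\label{thm:nn}
Under Assumption~\ref{ass:beta}, let $\cS=(x_1,\dots,x_n)$ be any sample in the range of $C$, and put $\|X\|_{C^\dagger}^2=\sum_tx_t^\top C^\dagger x_t$. Then
\[
\fR_\cS(\cF_\alpha)\le\frac{3\alpha\|X\|_{C^\dagger}}{2n\sqrt\beta},
\qquad
\fR_n(\cF_\alpha)\le\frac{3\alpha}{2}\sqrt{\frac{\rank(C)}{\beta n}} .
\]
\end{theorem}

This is Theorem~2 of \citet{arora2020} with $3/2$ in place of $2$. The range condition is implicit there (see Section~\ref{sec:role}). Their proof is already short, so the saving is smaller than for Theorem~\ref{thm:mc}. We write down one function of the signs that dominates every normalized neuron, and compute its mean.

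\section{Role of the Assumptions}\label{sec:role}

\paragraph{Sampling Probabilities.}
Condition~\eqref{eq:nondeg} is used only to bound the edge weights of $H$. The cells where that bound fails have little total mass and can be discarded.

\begin{proposition}\label{prop:free}
Theorem~\ref{thm:mc} holds without condition~\eqref{eq:nondeg}.
\end{proposition}

\paragraph{The Norm of the Target.}
\citet{arora2020} quote the bound $O(\sqrt{\alpha d_2\log d_2/n})$ for the Rademacher complexity of the weighted trace-norm ball of radius $\sqrt\alpha$, and then apply it with implied constant $1$. That constant is not valid in general. For $d_2=d_0=2$ and uniform sampling, the central limit theorem gives $\sqrt{n/\alpha}\,\fR_n\to\E\|G\|$, where $G$ is a $2\times2$ standard Gaussian matrix, and
\[
\E\|G\|\ge\E\|Ge_1\|=\sqrt{\pi/2}>\sqrt{2\log2}.
\]
Theorem~\ref{thm:mc} shows that their stated inequality is nevertheless correct. We gain the necessary room by using $\|M_*\|\le1$ to bound the Frobenius norm of $M_*$ as well as its entries.

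\paragraph{The Range Condition.}
An i.i.d.\ sample lies in the range of $C$ almost surely, since $\E(v^\top x)^2=0$ for $v\in\ker C$. If $C$ is invertible, every sample does. The condition cannot be dropped. If some $x_t$ lies outside the range, choose $v\in\ker C$ with $v^\top x_t>0$. Every multiple of $\sigma(v^\top x)$ then belongs to $\cF_\alpha$, so $\fR_\cS(\cF_\alpha)=\infty$.

\section{Conclusion}

Both capacity bounds for dropout reduce to computations with scalars. In matrix completion, the trace moments of the signed sample are dominated by the moments of a signed Bernoulli sum. In ReLU networks, a random sign in front of an absolute value chooses between a maximum and a minimum, and this choice averages out. We have not tried to optimize the constants or the factor $\log d_2$.

\begin{thebibliography}{17}

\bibitem[Ahlswede and Winter(2002)]{ahlswede2002}
Ahlswede, R. and Winter, A. Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory}, 48(3):569--579, 2002.

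\bibitem[Arora et~al.(2020)]{arora2020}
Arora, R., Bartlett, P., Mianjy, P., and Srebro, N. Dropout: Explicit forms and capacity control. arXiv:2003.03397, 2020. Also in \emph{ICML}, PMLR 139:351--361, 2021. Theorem numbers and comments refer to the arXiv version.

\bibitem[Bandeira and van Handel(2016)]{bandeira2016}
Bandeira, A.~S. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability}, 44(4):2479--2506, 2016.

\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
Bartlett, P.~L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3:463--482, 2002.

\bibitem[Cavazza et~al.(2018)]{cavazza2018}
Cavazza, J., Haeffele, B.~D., Lane, C., Morerio, P., Murino, V., and Vidal, R. Dropout as a low-rank regularizer for matrix factorization. In \emph{AISTATS}, 2018.

\bibitem[Foygel et~al.(2011)]{foygel2011}
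Foygel, R., Salakhutdinov, R., Shamir, O., and Srebro, N. Learning with the weighted trace-norm under arbitrary sampling distributions. In \emph{NIPS}, 2011. arXiv:1106.4251.

\bibitem[F\"uredi and Koml\'os(1981)]{furedi1981}
F\"uredi, Z. and Koml\'os, J. The eigenvalues of random symmetric matrices. \emph{Combinatorica}, 1(3):233--241, 1981.

\bibitem[Kumar and Meka(2026)]{kumar2026}
Kumar, R. and Meka, R. A non-commutative binomial theorem, extensions, and applications. arXiv:2611.33774, 2026.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
Ledoux, M. and Talagrand, M. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pp.~148--188. Cambridge University Press, 1989.

\bibitem[Mianjy et~al.(2018)]{mianjy2018}
Mianjy, P., Arora, R., and Vidal, R. On the implicit bias of dropout. In \emph{ICML}, 2018.

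\bibitem[Mohri et~al.(2018)]{mohri2018}
Mohri, M., Rostamizadeh, A., and Talwalkar, A. \emph{Foundations of Machine Learning}, second edition. MIT Press, 2018.

\bibitem[Neyshabur et~al.(2015)]{neyshabur2015}
Neyshabur, B., Tomioka, R., and Srebro, N. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem[Peres et~al.(2007)]{peres2007}
Peres, Y., Schramm, O., Sheffield, S., and Wilson, D.~B. Random-turn Hex and other selection games. \emph{American Mathematical Monthly}, 114:373--387, 2007.

\bibitem[Srivastava et~al.(2014)]{srivastava2014}
Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I., and Salakhutdinov, R. Dropout: A simple way to prevent neural networks from overfitting. \emph{JMLR}, 15, 2014.

\bibitem[Tropp(2012)]{tropp2012}
Tropp, J.~A. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

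\bibitem[Tropp(2015)]{tropp2015}
Tropp, J.~A. The expected norm of a sum of independent random matrices: An elementary approach. arXiv:1506.04711, 2015.

\end{thebibliography}

\clearpage
\appendix

\section{Auxiliary Results}

We quote two textbook facts. Both are used only in Appendix~\ref{app:mc}.

\begin{lemma}[\citealp{mcdiarmid1989}]\label{lem:mcd}
Let $\Delta$ be a function of $n$ independent random variables that changes by at most $B/n$ when one of them is changed. With probability at least $1-\delta$,
\[
\Delta\le\E\Delta+B\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
\end{lemma}

\begin{lemma}[Symmetrization and contraction; \citealp{mohri2018}, proof of Theorem~3.3, and Lemma~5.7]\label{lem:sym}
Let $\cM$ be a uniformly bounded class of functions on cells, and let $\phi:\R\to\R$ be $\kappa$-Lipschitz. Then
\[
\E\sup_{M\in\cM}(P-\hat P)\phi(M)\le2\kappa\,\fR_n(\cM).
\]
\end{lemma}

\section{Matrix Completion}\label{app:mc}

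\begin{lemma}[Comparison with a scalar sum]\label{lem:walk}
Let $c_1,\dots,c_n$ be i.i.d.\ random edges of a simple graph with $N$ vertices and edge weights $w(c)\in[0,1]$. Suppose that $\E[w(c_1)^2\one\{a\in c_1\}]\le\nu$ for every vertex $a$. For $c_t=\{i,k\}$ put $H_t=w(c_t)(e_ie_k^\top+e_ke_i^\top)$, and let $H=\sum_t\epsilon_tH_t$. Then
\[
\E\,\lambda_{\max}(H)\le\log N+(\cosh1-1)\,n\nu .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
We may assume $\nu\le1$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $\nu$. We claim that for every vertex $a$ and every word $(t_1,\dots,t_m)\in[n]^m$,
\begin{equation}\label{eq:word}
\E\big[\epsilon_{t_1}\cdots\epsilon_{t_m}\,e_a^\top H_{t_1}\cdots H_{t_m}e_a\big]
\le\E\big[\epsilon_{t_1}\cdots\epsilon_{t_m}\,\xi_{t_1}\cdots\xi_{t_m}\big].
\end{equation}
Both sides vanish unless every letter occurs an even number of times. In that case the signs cancel, and the right side is $\nu^r$, where $r$ is the number of distinct letters.

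Start a walk at $a_0=a$. At step $s$, cross the edge $c_{t_s}$ if it contains $a_{s-1}$, and otherwise stay in place. Call the new position $a_s$. Then
\[
e_{a_{s-1}}^\top H_{t_s}=w(c_{t_s})\,\one\{a_{s-1}\in c_{t_s}\}\,e_{a_s}^\top .
\]
Each letter of the word occurs at least twice and $0\le w\le1$, so
\[
e_a^\top H_{t_1}\cdots H_{t_m}e_a\le\prod_{s:\ t_s\notin\{t_1,\dots,t_{s-1}\}}w(c_{t_s})^2\,\one\{a_{s-1}\in c_{t_s}\}.
\]
At each of these $r$ steps, $c_{t_s}$ is independent of $c_{t_1},\dots,c_{t_{s-1}}$, which determine $a_{s-1}$ and all earlier factors. Each factor thus has conditional mean at most $\nu$, and \eqref{eq:word} follows.

Sum \eqref{eq:word} over vertices and words, divide by $m!$, and sum over $m\ge0$. All variables are bounded, so we obtain
\[
\E\,e^{\lambda_{\max}(H)}\le\E\tr e^H\le N\,\E\,e^{\sum_t\epsilon_t\xi_t}=N\big(1+\nu(\cosh1-1)\big)^n .
\]
Jensen's inequality and $\log(1+z)\le z$ finish the proof.
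\end{proof}

\begin{lemma}\label{lem:cs}
For a fixed matrix $W$, with $\circ$ denoting the entrywise product,
\[
\E\sup_{\|h\|_\mu^2\le\alpha}(P-\hat P)(W\circ h)\le\|W\|_F\sqrt{\alpha/n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cs}]
Let $\hat\mu(c)$ be the empirical frequency of the cell $c$. By Cauchy--Schwarz, the square of the supremum is at most $\alpha\sum_{c:\,\mu(c)>0}W(c)^2(\mu(c)-\hat\mu(c))^2/\mu(c)$. Now use $\E(\mu(c)-\hat\mu(c))^2\le\mu(c)/n$ and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Write $d=d_2$ and define
\[
\rho=\sqrt{\frac{\alpha d\log d}{n}},\qquad
\cM=\{UV^\top:R(U,V)\le\alpha/d_1\},\qquad
\Delta=\sup_{M\in\cM}\big[L(g(M))-\hat L(g(M))\big].
\]
The entries of $M_*$ lie in $[-1,1]$. Hence $\hat L(g(M))\le\hat L(M)$, and the loss of $g(M)$ lies in $[0,4]$. It suffices to prove $\E\Delta\le8\rho$, because Lemma~\ref{lem:mcd} then gives, with probability at least $1-\delta$,
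\[
\Delta\le8\rho+8\sqrt{\frac{\log(1/\delta)}{8n}}\le8\sqrt{2\rho^2+\frac{\log(1/\delta)}{4n}} .
\]
If $d=1$, there is one cell and $\Delta=0$, so assume $d\ge2$. For $M=UV^\top$ with $R(U,V)\le\alpha/d_1$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:factors}
\|M\|_\mu\le\sum_{j=1}^{d_1}\|\bar u_j\|\|\bar v_j\|\le\sqrt{d_1R(U,V)}\le\sqrt\alpha .
\end{equation}

\emph{Step 1: the Rademacher complexity.}
View cells as edges between the $d_2$ rows and the $d_0$ columns, so that $N\le2d$. Put
\[
b=\sqrt{\frac{nd}{\log d}},\qquad w(c)=\frac1{b\sqrt{\mu(c)}} .
\]
Condition~\eqref{eq:nondeg} gives $\mu(c)\ge b^{-2}$, so $w\le1$. Each vertex meets at most $d$ edges, and $\mu(c)w(c)^2=b^{-2}$. Lemma~\ref{lem:walk} therefore applies with $\nu=d/b^2=(\log d)/n$.

For unit vectors $x\in\R^{d_2}$ and $y\in\R^{d_0}$, the sum $\sum_t\epsilon_tw(c_t)x(i_t)y(k_t)$ equals $z^\top Hz$ for the unit vector $z=(x;y)/\sqrt2$. It is thus at most $\lambda_{\max}(H)$, which is nonnegative because $\tr H=0$. By \eqref{eq:factors},
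\[
\sum_t\epsilon_tM(c_t)=b\sum_j\sum_t\epsilon_tw(c_t)\bar u_j(i_t)\bar v_j(k_t)\le b\sqrt\alpha\,\lambda_{\max}(H).
\]
Consequently,
\begin{equation}\label{eq:rad}
\fR_n(\cM)\le\frac{b\sqrt\alpha}{n}\big(\log(2d)+(\cosh1-1)\log d\big)=\Big(\cosh1+\frac{\log2}{\log d}\Big)\rho .
\end{equation}

\emph{Step 2: the constant.}
Let $\phi(z)=g(z)^2$, which is $2$-Lipschitz, and put $Q=\E\sup_{M\in\cM}(P-\hat P)\phi(M)$. The loss of $g(M)$ is
\[
M_*\circ M_*-2M_*\circ g(M)+\phi(M).
\]
The first term does not depend on $M$, so it contributes nothing to $\E\Delta$. By \eqref{eq:factors}, we have $\|\phi(M)\|_\mu\le\|g(M)\|_\mu\le\sqrt\alpha$. Since $\|M_*\|_F\le\sqrt d$, Lemma~\ref{lem:cs} with $W=-2M_*$ yields
\begin{equation}\label{eq:split}
\E\Delta\le\frac{2\rho}{\sqrt{\log d}}+Q .
\end{equation}

If $d\ge64$, the first term of \eqref{eq:split} is at most $\rho$. Lemma~\ref{lem:sym}, the bound \eqref{eq:rad} and $\cosh1<1.5431$ give $Q\le4(\cosh1+\frac16)\rho\le6.84\rho$.

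If $2\le d<64$, the first term is at most $3\rho$. Lemma~\ref{lem:cs} with the all-ones matrix gives $Q\le d\sqrt{\alpha/n}\le4\rho$. Here we used $d\le16\log d$, which holds at $d=2$ and $d=64$, and hence between them by concavity.

In both cases $\E\Delta\le8\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Condition~\eqref{eq:nondeg} was needed only to bound $Q$ when $d\ge64$, and there $Q\le7\rho$ suffices. Since $0\le\phi(z)\le z^2$, inequality \eqref{eq:factors} gives $Q\le\alpha$. We may therefore assume $\alpha>7\rho$.

Call a cell rare if $\mu(c)<b^{-2}$. The rare cells have total mass at most $d^2/b^2=\rho^2/\alpha\le\rho/7$. Let $M'$ be $M$ with its rare entries set to zero. Since $0\le\phi\le1$ and $\phi(0)=0$,
\[
(P-\hat P)\phi(M)\le(P-\hat P)\phi(M')+\rho/7 .
\]
Step~1, with $w=0$ on rare cells, proves \eqref{eq:rad} for the class $\{M':M\in\cM\}$. Hence $Q\le6.84\rho+\rho/7\le7\rho$.
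\end{proof}

\section{Non-linear Neural Networks}

Let $\opt^{+1}_s$ and $\opt^{-1}_s$ denote the maximum and the minimum over $s\in\{\pm1\}$. For $F:\{\pm1\}^n\to\R$, define
\[
F^\sharp(\epsilon)=\opt^{\epsilon_1}_{s_1}\cdots\opt^{\epsilon_n}_{s_n}F(s_1,\dots,s_n).
\]
The map $F\mapsto F^\sharp$ preserves pointwise inequalities and commutes with multiplication by nonnegative constants. It sends the linear function $\sum_ts_tz_t$ to $\sum_t\epsilon_t|z_t|$.

\begin{lemma}\label{lem:game}
For every $F:\{\pm1\}^n\to\R$, we have $\E F^\sharp(\epsilon)=\E F(\epsilon)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Since $\max\{a,b\}+\min\{a,b\}=a+b$, averaging over $\epsilon_1$ gives
\[
\E_{\epsilon_1}F^\sharp(\epsilon)=\frac12\sum_{s_1=\pm1}F(s_1,\cdot)^\sharp(\epsilon_2,\dots,\epsilon_n).
\]
The claim follows by induction on $n$, the case $n=0$ being trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
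Let $F(s)=\|\sum_ts_tx_t\|_{C^\dagger}$. The sample lies in the range of $C$, so Cauchy--Schwarz gives $|\sum_ts_tv^\top x_t|\le\|v\|_CF(s)$ for all $v$ and $s$. Applying $\sharp$ to the linear function $\sum_ts_tv^\top x_t$ and evaluating at $\pm\epsilon$, we get
\[
\pm\sum_t\epsilon_t|v^\top x_t|\le\|v\|_C\,F^\sharp(\pm\epsilon).
\]
Since $2\sigma(z)=z+|z|$ and $F^\sharp\ge0$, it follows that
\[
\Big|\sum_t\epsilon_t\sigma(v^\top x_t)\Big|\le\|v\|_C\,T(\epsilon),
\qquad\text{where }\ T(\epsilon)=\frac{F(\epsilon)+F^\sharp(\epsilon)+F^\sharp(-\epsilon)}2 .
\]
For $f\in\cF_\alpha$, Assumption~\ref{ass:beta} gives $\sum_j|u_j|\|v_j\|_C\le\alpha/\sqrt\beta$. Therefore $\sum_t\epsilon_tf(x_t)\le\alpha T(\epsilon)/\sqrt\beta$. By Lemma~\ref{lem:game},
\[
\E T=\tfrac32\,\E F\le\tfrac32\sqrt{\E F^2}=\tfrac32\|X\|_{C^\dagger},
\]
which proves the first bound. The second follows from Jensen's inequality and $\E\|X\|_{C^\dagger}^2=n\tr(C^\dagger C)=n\rank(C)$.
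\end{proof}

\end{document}
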